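# Size and Tolerance of Sparse Formulations for Binary Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

With additional continuous variables, a system of $m$ inequalities in $n$ binary variables can be rewritten as $O(mn)$ inequalities with at most three non-zeros each. We show that $O(n+m(\ell+\log n))$ such inequalities suffice if the given coefficients are $\ell$-bit integers. The price is a smaller distance $\varepsilon$ between the relaxation and the infeasible integer points. For $\ell\ge\log n$, $\ell+4\lceil\log m\rceil\le n/2$, and $2^{-n}\le\varepsilon\le2^{-\ell}/n$, the worst-case number of inequalities is $\Theta(n+mn\ell/\log(m/\varepsilon))$. If the variables take four values instead of two, it is $\Theta(mn\ell/(\ell+\log m))$ in the same range of $m$, $n$, and $\ell$, even if no distance is prescribed. The lower bounds allow arbitrary real coefficients.

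## 1 Introduction

Let $X\subseteq\mathbb Z^n$ be finite and non-empty. Consider a system of linear inequalities with real coefficients in $x\in\mathbb R^n$ and in additional continuous variables, and let $P$ be the projection of its solution set onto $x$. We call the system a *sparse formulation* of $X$ if $P\cap\mathbb Z^n=X$ and each inequality is *3-sparse*, i.e., has at most three non-zero coefficients. Its *size* is the number of inequalities.

Hojny, Lüthen, and Pfetsch [9, Proposition 16] showed that every formulation with $m$ inequalities in $n$ variables yields a sparse formulation of size $O(mn)$. We ask how far this bound can be improved. Their argument introduces variables for partial sums, and it turns any system with $K$ non-zeros into $O(K)$ 3-sparse inequalities with the same projection. Up to a constant factor, we are thus asking for the least number of non-zeros in a formulation without additional integer variables.

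The answer depends on how well infeasible points are cut off. For $\varepsilon\in[0,\frac12]$, a formulation has *tolerance* $\varepsilon$ if every point of $\mathbb Z^n\setminus X$ has $\infty$-norm distance greater than $\varepsilon$ from $P$. This means that rounding a point of $P$ that is integral up to $\varepsilon$ gives a point of $X$. We define

$$\operatorname{sz}_\varepsilon(X):=\min\{N: X\text{ has a sparse formulation of size }N\text{ and tolerance }\varepsilon\}.$$

Every formulation has tolerance $0$.

An *$(m,n,\ell)$-system* is a system $Ax\le b$ with $A\in\mathbb Z^{m\times n}$, $b\in\mathbb Z^m$, and $|A_{ij}|<2^\ell$ for all $i,j$. Let $\mathcal X_{m,n,\ell}$ and $\mathcal Y_{m,n,\ell}$ be the families of non-empty solution sets of such systems in $\{0,1\}^n$ and in $\{-1,0,1,2\}^n$, respectively. Together with its box constraints, such a system has tolerance $2^{-\ell}/n$, because an infeasible integer point violates some inequality by at least $1$.

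We show that every $X\in\mathcal X_{m,n,\ell}$ has a sparse formulation of size $O(n+m(\ell+\log n))$ (Theorem 8). For polynomially bounded coefficients, the product $mn$ is thus replaced by $n+m\log n$. Our main result is the exact trade-off behind this saving. Suppose that $\ell\ge\log n$ and

$$\ell+4\lceil\log m\rceil\le n/2. \tag{1}$$

Then Theorem 10 states that, for $2^{-n}\le\varepsilon\le2^{-\ell}/n$,

$$\max_{X\in\mathcal X_{m,n,\ell}}\operatorname{sz}_\varepsilon(X)=\Theta\Big(n+\frac{mn\ell}{\log(m/\varepsilon)}\Big).$$

If (1) holds and $\ell\ge\log(mn)$, the bound $O(mn)$ of [9] is optimal in two situations: if the variables take four values, and if the LP relaxation must not be weakened (Corollary 12). Finally, for fixed $k$, we determine the trade-off up to a logarithmic factor for binary sets that can be defined by inequalities with at most $2k$ non-zeros (Theorem 14).

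In the literature, two ways of improving on $mn$ are known to us. Sharing partial sums between rows, as done by Lupanov [11] and Pippenger [13], saves at most a logarithmic factor. Aggregating all rows into one equation, see Bradley [6], leaves $O(m+n)$ non-zeros, but needs an integer slack variable for each inequality.

We also aggregate rows, and then recover them with continuous variables alone. For this we use folding, which goes back to Ben-Tal and Nemirovski [5], and the relation between repeated folds and the square function found by Yarotsky [16]. Beach et al. [4] model these folds with one binary variable each. We force the folds to be exact by a single inequality, which is linearized as in McCormick [12]. The idea of extracting many bits from one coefficient is known from neural networks, see Bartlett et al. [3].

Lower bounds for formulations with real coefficients were obtained by Rothvoß [14], who normalizes and rounds a formulation, and by Hrubeš and Talebanfard [10], who count sign patterns. Both arguments ignore sparsity and spend at least $N^2$ bits on a system of $N$ inequalities. We combine the two ideas and spend $O(N\log(N/\varepsilon))$ bits on a sparse system. The counting step is a covering estimate for semialgebraic sets in the spirit of Yomdin and Comte [17]. For formulations without additional variables, safety margins were studied by Averkov et al. [2], and the relation between strength and coefficient size by Hojny [8].

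**Assumptions** The parameters $m$, $n$, and $\ell$ are positive integers, $[n]:=\{1,\dots,n\}$, and logarithms have base $2$. Unless stated otherwise, distances refer to the $\infty$-norm and implied constants are absolute. An equation counts as two inequalities. Additional variables that occur in no inequality are deleted. If a 3-sparse system of size $N$ has a bounded non-empty projection, or is a formulation of a finite non-empty set, then every $x_j$ occurs in it. Such a system has at most $3N$ variables, and in particular $n\le3N$.

## 2 Lower Bounds on the Size of Sparse Formulations

We compare the number of sets in a family with the number of essentially different formulations. The only external result that we need follows from Warren's theorem [15], in the version with zero signs given by Alon [1].

**Lemma 1.** *Let $f_1,\dots,f_s$ be real polynomials of degree at most $d\ge1$ in $\nu\ge1$ variables. As $\theta$ ranges over $\mathbb R^\nu$, the vector $(\operatorname{sgn}f_i(\theta))_{i\in[s]}\in\{0,\pm1\}^s$ takes at most $(22ds)^\nu$ values.*

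We call two sets *$\delta$-close* if each point of either set has distance at most $\delta$ from the other set. A tiny change in the coefficients of a system can move its projection a long way. In the next proof, we therefore round an orthogonal projector associated with the system instead of the coefficients.

**Lemma 2.** *Let $0<\delta\le\frac12$. The non-empty polytopes $P\subseteq[-1,2]^n$ that are projections of 3-sparse systems of size at most $N$ can be partitioned into $(N/\delta)^{O(N)}$ classes such that any two polytopes in the same class are $\delta$-close.*

*Proof.* We first normalize a system for $P$. Let $z\in\mathbb R^d$, $d\le3N$, be the vector of all its variables, including $x$. Add box constraints on $z$ that are wide enough to retain a preimage of every vertex of $P$. This makes the solution set bounded and does not change its projection.

Next, increase all right-hand sides by some $\eta>0$. We obtain a polytope $Q=\{z:Cz\le c\}$ defined by $K\le7N$ 3-sparse inequalities. By compactness, we can choose $\eta$ so small that the projection $\tilde P\supseteq P$ of $Q$ is $\frac\delta2$-close to $P$. In particular, $\tilde P\subseteq[-3,3]^n$.

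Each of the $K$ slacks has a positive maximum on $Q$, and we scale the rows such that these maxima equal $1$. Choose a maximizer for each slack, and let $z^\circ\in Q$ be the average of these $K$ points. Every slack is at least $1/K$ at $z^\circ$.

Let $D:=1+n+K\le11N$, and let $G$ be the matrix of the linear map

$$\mathbb R\times\mathbb R^d\to\mathbb R^D,\qquad(\tau,z)\mapsto(\tau,\ x,\ \tau c-Cz).$$

This map is injective, because $Q$ is bounded and non-empty. Thus, $\Pi:=G(G^\top G)^{-1}G^\top$ is the orthogonal projector onto its image. If $(\tau,x,s)$ lies in this image with $\tau>0$ and $s\ge0$, then $x/\tau\in\tilde P$.

Put $\lambda:=\delta/28$ and $\gamma:=\delta/(10^4N^2)$, so that $3D\gamma\le\lambda/K$. The class of $P$ is defined by $d$, $K$, the support of $C$, and the integers $\lfloor\Pi_{ij}/\gamma\rfloor$ for $i,j\in[D]$.

Let $P$ and $P'$ belong to the same class, and mark the objects associated with $P'$ by primes. Given $x\in P$, choose a preimage $z\in Q$ and define

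$$v=(1,x^\lambda,s):=G\big(1,(1-\lambda)z+\lambda z^\circ\big).$$

Then $\|v\|_\infty\le3$ and $\|x^\lambda-x\|_\infty\le6\lambda$, and all entries of $s$ are at least $\lambda/K$. The vector $v'=(\tau',x',s'):=\Pi'v$ satisfies

$$\|v'-v\|_\infty=\|(\Pi'-\Pi)v\|_\infty\le3D\gamma\le\lambda/K.$$

Hence, $s'\ge0$ and $\tau'\ge\frac12$, which gives $x'/\tau'\in\tilde P'$. Moreover,

$$\|x'/\tau'-x^\lambda\|_\infty\le2\big(\|x'-x^\lambda\|_\infty+|1-\tau'|\,\|x^\lambda\|_\infty\big)\le8\lambda.$$

Thus, $x$ has distance at most $14\lambda=\delta/2$ from $\tilde P'$, and at most $\delta$ from $P'$. By symmetry, $P$ and $P'$ are $\delta$-close.

It remains to count the classes. There are $(2N)^{O(N)}$ choices for $d$, $K$, and the support of $C$. Fix one, and regard the non-zero entries of $C$ and the entries of $c$ as at most $28N$ variables. We have $\det(G^\top G)>0$ and $|\Pi_{ij}|\le1$. The integers $\lfloor\Pi_{ij}/\gamma\rfloor$ are therefore determined by the signs of

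$$\big(G\operatorname{adj}(G^\top G)\,G^\top\big)_{ij}-k\gamma\det(G^\top G),\qquad i,j\in[D],\quad k\in\mathbb Z,\ |k|\le1+1/\gamma.$$

These are $(N/\delta)^{O(1)}$ polynomials of degree at most $2d+2\le8N$. By Lemma 1, they have $(N/\delta)^{O(N)}$ sign vectors. □

This bounds the number of binary sets that have a small formulation of given tolerance. For tolerance $0$, we add a weaker bound obtained by the standard sign pattern argument, cf. [7, 10].

**Lemma 3.** *The number of non-empty sets $X\subseteq\{0,1\}^n$ with $\operatorname{sz}_\varepsilon(X)\le N$ is at most*

*(a) $(N/\varepsilon)^{O(N)}$ if $0<\varepsilon\le\frac12$,*

*(b) $2^{O(N^2)}$ if $0\le\varepsilon\le\frac12$.*

*Proof.* For (a), add the constraints $x\in[0,1]^n$ to each formulation. This preserves the tolerance and gives size at most $7N$. If $\hat x\in X\setminus X'$, then $\hat x$ lies in the projection for $X$ and has distance greater than $\varepsilon$ from the projection for $X'$. Different sets thus belong to different classes of Lemma 2 with $\delta=\varepsilon$.

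For (b), write a formulation as $Cx+Ey\le c$ and fix the support of $(C,E)$, for which there are $(2N)^{O(N)}$ choices. Let $\hat x\in\{0,1\}^n$ and $h:=c-C\hat x$. If $Ey\le h$ is feasible, it has a solution with $y_J=E_{IJ}^{-1}h_I$ and all other entries zero, where $E_{IJ}$ is a non-singular, possibly empty, submatrix. Each slack of such a point is zero or, up to a sign depending only on the indices, a quotient of two minors of $(E,h)$. The signs of these minors therefore determine whether $\hat x\in X$.

Since $n\le3N$, the minors for all $\hat x$ together are $2^{O(N)}$ polynomials. They have degree at most $N$ in the at most $4N$ coefficients and right-hand sides. Lemma 1 gives the assertion. □

We now construct a large family of systems. Assume (1), and let

$$\Delta:=2^\ell-1,\qquad h:=4\lceil\log m\rceil,\qquad q:=n-h-\ell\ge n/2.$$

Write $x=(u,y,z)\in\mathbb R^h\times\mathbb R^\ell\times\mathbb R^q$. By repeating each digit of a binary expansion four times, we find $u^1,\dots,u^m\in\{0,1\}^h$ that pairwise differ in at least four coordinates. Define

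$$\varphi_i(u):=\sum_{j:\,u^i_j=0}u_j+\sum_{j:\,u^i_j=1}(1-u_j),\qquad \operatorname{val}(y):=\sum_{j=1}^\ell2^{j-1}y_j.$$

For each matrix $H\in\{-1,1,3,\dots,\Delta\}^{m\times q}$, consider the $(m,n,\ell)$-system

$$f_i^H(x):=\sum_{j=1}^qH_{ij}z_j-\operatorname{val}(y)-\Delta\,\varphi_i(u)\le0,\qquad i\in[m].$$

Let $X_H$ and $Y_H$ be its solution sets in $\{0,1\}^n$ and $\{-1,0,1,2\}^n$, respectively. Both contain the origin. The number of matrices $H$ is

$$(2^{\ell-1}+1)^{mq}\ge2^{mn\ell/4}. \tag{2}$$

**Lemma 4.** *Let $H_{ij}<H'_{ij}$ for some $i$ and $j$, and let $\delta:=2^{-\ell}/n$. Then there exists $\hat x\in X_H\setminus Y_{H'}$ with $\hat x+[-\delta,\delta]^n\subseteq\operatorname{conv}(Y_H)$.*

*Proof.* Choose $\hat y\in\{0,1\}^\ell$ with $\operatorname{val}(\hat y)=H_{ij}+1$, and let $\hat x:=(u^i,\hat y,e_j)$. Then $f_i^H(\hat x)=-1$. Since $H'_{ij}\ge H_{ij}+2$, we have $f_i^{H'}(\hat x)\ge1$, and so $\hat x\notin Y_{H'}$.

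If $x=(u,y,z)$ satisfies $\|u-u^i\|_1+\|z\|_1\le2$, then for all $i'\ne i$,

$$f^H_{i'}(x)-f^H_i(x)\le2\Delta\|z\|_1-\Delta\big(4-2\|u-u^i\|_1\big)\le0.$$

For such points it suffices to check row $i$. In particular, $\hat x\in X_H$.

Let $a$ be the coefficient vector of row $i$. For each of the $n$ coordinates, we define a vector $v\in\{0,\pm1\}^n$:

- For $y_k$, take the unit vector of $y_k$ minus those of $y_1,\dots,y_{k-1}$. Then $a^\top v=-1$.
- For a coordinate of $u$ or $z$ with coefficient $\alpha$ in $a$, take its unit vector and add a $\{0,\pm1\}$-vector on the $y$-coordinates on which $\operatorname{val}$ equals $\alpha$. This is possible since $|\alpha|\le\Delta$, and it gives $a^\top v=0$.

All points $\hat x\pm v$ lie in $\{-1,0,1,2\}^n$. They satisfy row $i$ and the norm condition above, so they belong to $Y_H$.

The vectors $v$ form a basis of $\mathbb R^n$. Consider the norm whose unit ball is the convex hull of all $\pm v$. By induction on $k$, the unit vector of $y_k$ has norm at most $2^{k-1}$. Every other unit vector then has norm at most $1+(2^\ell-1)=2^\ell$. Consequently, $[-\delta,\delta]^n$ is contained in the unit ball. □

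**Proposition 5.** *Assume (1).*

*(a) For $0<\varepsilon\le2^{-\ell}/n$, some $X\in\mathcal X_{m,n,\ell}$ has $\operatorname{sz}_\varepsilon(X)=\Omega\big(n+mn\ell/\log(m/\varepsilon)\big)$.*

*(b) Some $Y\in\mathcal Y_{m,n,\ell}$ has $\operatorname{sz}_0(Y)=\Omega\big(mn\ell/(\ell+\log(mn))\big)$.*

*Proof.* For (a), let $N:=\max_H\operatorname{sz}_\varepsilon(X_H)$. We know that $N\ge n/3$. Since $\log(1/\varepsilon)\ge\ell$, there is nothing more to prove if $N\ge mn$. Otherwise, $\log(N/\varepsilon)\le2\log(m/\varepsilon)$. The sets $X_H$ are pairwise different by Lemma 4. Thus, (2) and Lemma 3(a) give $N\log(N/\varepsilon)=\Omega(mn\ell)$, and (a) follows.

For (b), let $N:=\max_H\operatorname{sz}_0(Y_H)$, and assume again that $N<mn$. After adding box constraints, each $Y_H$ has a sparse formulation of size at most $7N$ with projection $P_H\subseteq[-1,2]^n$.

Let $H\ne H'$. Exchanging the two matrices if necessary, choose $\hat x$ and $\delta$ as in Lemma 4. The point $\hat x$ is integral and not in $Y_{H'}$, so $\hat x\notin P_{H'}$. Hence, there is $a\in\mathbb R^n$ with $\|a\|_1=1$ and $a^\top\hat x>\max\{a^\top x:x\in P_{H'}\}$. By Lemma 4, $P_H$ contains a point $x$ with $a^\top x=a^\top\hat x+\delta$. This point has distance greater than $\delta$ from $P_{H'}$.

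No two polytopes $P_H$ are therefore $\delta$-close. Lemma 2 and (2) yield $N\log(N/\delta)=\Omega(mn\ell)$, where $\log(N/\delta)=O(\ell+\log(mn))$. □

**Remark 6.** Part (a) remains valid if additional binary variables $w$ are allowed and the tolerance applies to them as well. By this we mean that $\hat x\in X$ whenever a solution has $(x,w)$ within distance $\varepsilon$ of a binary point $(\hat x,\hat w)$. Indeed, two such formulations with $\varepsilon$-close projections onto $(x,w)$ define the same set. It thus suffices to apply Lemma 2 to these projections, for each of the at most $3N$ possible dimensions of $w$.

## 3 Sparsification by Folding

To match these bounds, we store the left-hand sides of several rows as the digits of one integer $t$. The task is to read these digits without integer variables. For an integer $k\ge0$, let $\rho_k(t)$ be the distance from $t$ to $2^k\mathbb Z$. Splitting $2^k\mathbb Z$ into the even and odd multiples of $2^k$ shows that

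$$\rho_k(t)=\min\{\rho_{k+1}(t),\ 2^k-\rho_{k+1}(t)\}. \tag{3}$$

The inequality "$\le$" in (3) is given by two linear constraints. Equality holds if and only if the product of their slacks vanishes. As we will see, the sum of these products over all $k$ is linear except for one term $t^2$, which can be linearized exactly at binary points.

Let $B$ be a positive integer and $T:=2^{B-1}$. Let $t(x)=w_0+w^\top x$ have integer coefficients and satisfy $0\le t(x)\le T$ on $[0,1]^n$. This implies $\|w\|_1\le T$. Consider the following system with continuous variables $r_0,\dots,r_B$ and $z_1,\dots,z_n$:

$$x\in[0,1]^n,\qquad r_B=w_0+w^\top x,\qquad r_0=0, \tag{4a}$$

$$r_k\le r_{k+1},\qquad r_k\le2^k-r_{k+1},\qquad k=0,\dots,B-1, \tag{4b}$$

$$0\le z_j\le Tx_j,\qquad0\le r_B-z_j\le T(1-x_j),\qquad j\in[n], \tag{4c}$$

$$(T-w_0)\,r_B-w^\top z\le\sum_{k=1}^{B-1}2^{k-1}r_k. \tag{4d}$$

It has $O(n+B)$ non-zeros.

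**Lemma 7.** *Let $\hat x\in\{0,1\}^n$ and $\hat t:=t(\hat x)$.*

*(a) System (4) has a solution with $x=\hat x$ and $r_k=\rho_k(\hat t)$ for all $k$.*

*(b) Every solution of (4) with $\|x-\hat x\|_\infty\le2^{-4B}$ satisfies $|r_k-\rho_k(\hat t)|\le\frac12$ for all $k$.*

*Proof.* For arbitrary real numbers $r_k$ and $r_{k+1}$,

$$(r_{k+1}-r_k)(2^k-r_{k+1}-r_k)=r_{k+1}(2^k-r_{k+1})-r_k(2^{k-1}-r_k)-2^{k-1}r_k.$$

If $r_0=0$, summing over $k$ gives

$$\sum_{k=0}^{B-1}(r_{k+1}-r_k)(2^k-r_{k+1}-r_k)=r_B(T-r_B)-\sum_{k=1}^{B-1}2^{k-1}r_k. \tag{5}$$

For (a), put $z:=\hat t\hat x$. Since $\hat t$ is an integer in $[0,2^{B-1}]$, we have $\rho_0(\hat t)=0$ and $\rho_B(\hat t)=\hat t$. Thus, (4a) and (4c) hold. By (3), the inequalities (4b) hold and the left-hand side of (5) vanishes. The left-hand side of (4d) equals $\hat t(T-\hat t)$, so (4d) holds with equality.

For (b), let $\varepsilon:=2^{-4B}$, and note that $r_B\in[0,T]$ by (4a). If $\hat x_j=0$, both $z_j$ and $x_jr_B$ lie in $[0,T\varepsilon]$. If $\hat x_j=1$, the same is true for $r_B-z_j$ and $(1-x_j)r_B$. In either case, $|z_j-x_jr_B|\le T\varepsilon$. It follows that

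$$r_B(T-r_B)=(T-w_0)r_B-\sum_{j=1}^nw_jx_jr_B\le(T-w_0)r_B-w^\top z+T^2\varepsilon.$$

By (4d), the left-hand side of (5) is therefore at most $T^2\varepsilon$. All its factors are non-negative by (4b). In each product, the smaller factor is thus at most $T\sqrt\varepsilon$, that is,

$$0\le\min\{r_{k+1},\,2^k-r_{k+1}\}-r_k\le T\sqrt\varepsilon.$$

The map $r\mapsto\min\{r,2^k-r\}$ is 1-Lipschitz, so (3) yields

$$|r_k-\rho_k(\hat t)|\le|r_{k+1}-\rho_{k+1}(\hat t)|+T\sqrt\varepsilon.$$

Starting from $|r_B-\hat t|\le T\varepsilon$, we obtain for all $k$

$$|r_k-\rho_k(\hat t)|\le(B+1)\,T\sqrt\varepsilon\le2^B\cdot2^{B-1}\cdot2^{-2B}=\tfrac12.\qquad\square$$

One copy of (4) can now check a whole group of rows.

**Theorem 8.** *Let $X\in\mathcal X_{m,n,\ell}$ and $p:=\ell+\lceil\log n\rceil+1$. For every $g\in[m]$, the set $X$ has a sparse formulation of size $O(mn/g+mp)$ and tolerance $2^{-4pg}$. In particular,*

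$$\operatorname{sz}_0(X)=O\big(n+m(\ell+\log n)\big).$$

*Proof.* First consider $g$ rows $a_i^\top x\le b_i$, $i\in[g]$. Let $M:=2^p$ and $\mu_i:=\min\{a_i^\top x:x\in[0,1]^n\}\in\mathbb Z$. On the cube, we have $0\le a_i^\top x-\mu_i\le M/2-1$. Hence, the functions

$$t_i(x):=\sum_{j=1}^iM^{j-1}(a_j^\top x-\mu_j),\qquad i=0,\dots,g,$$

satisfy $0\le t_i(x)<M^i/2$ on the cube. We can therefore set up (4) for $t:=t_g$ and $B:=pg$. We add the bounds

$$r_{pi}\le(b_i-\mu_i+1)M^{i-1}-1,\qquad i\in[g]. \tag{6}$$

Let $\hat x\in\{0,1\}^n$. The difference $t(\hat x)-t_i(\hat x)$ is a multiple of $M^i=2^{pi}$, and so

$$\rho_{pi}(t(\hat x))=t_i(\hat x)=(a_i^\top\hat x-\mu_i)M^{i-1}+t_{i-1}(\hat x),$$

where $0\le t_{i-1}(\hat x)\le M^{i-1}-1$. If $\hat x$ satisfies row $i$, this value satisfies the $i$th bound in (6). Otherwise, it exceeds the bound by at least $1$.

By Lemma 7(a), every binary point satisfying the $g$ rows extends to a solution of (4) and (6). By Lemma 7(b), no solution has $x$ within distance $2^{-4pg}$ of a binary point that violates one of the rows.

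Now divide the $m$ rows into $\lceil m/g\rceil$ groups of at most $g$ rows. Use this construction for each group, with separate additional variables. Integer points outside the cube have distance at least $1$ from it. We thus obtain a formulation of $X$ with tolerance $2^{-4pg}$ and $O(mn/g+mp)$ non-zeros. Introducing partial sums makes it 3-sparse. The last assertion is the case $g=m$. □

The formulation has integer coefficients and can be computed from $(A,b)$ in polynomial time. Its left-hand side coefficients have $O(pg)$ bits.

## 4 Characterization of the Worst-Case Size

If $m$ is large compared to $1/\varepsilon$, it is better to share partial sums between rows. We include the argument, which is due to Lupanov [11].

**Lemma 9.** *Let $\log m\le n$. The polytope defined by an $(m,n,\ell)$-system and box constraints is the projection of a 3-sparse system of size $O(mn\ell/(\ell+\log m))$.*

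*Proof.* Let $k:=\lfloor\log m/(2\ell+2)\rfloor$. If $k=0$, then $\log m<4\ell$, and the bound $O(mn)$ suffices.

Otherwise, divide the columns into $\lceil n/k\rceil\le2n/k$ blocks of at most $k$ columns. Restricted to one block, the rows define at most $2^{(\ell+1)k}\le\sqrt m$ different linear forms. Introduce a variable for each form, and write each row as a sum of one such variable per block. Including the box constraints, this takes $O(k\sqrt m+m)=O(m)$ non-zeros per block. The total is $O(mn/k)$, which is the asserted bound since $\log m\ge\ell$. □

We can now prove the main result.

**Theorem 10.** *Assume (1) and $\ell\ge\log n$, and let $2^{-n}\le\varepsilon\le2^{-\ell}/n$. Then*

$$\max_{X\in\mathcal X_{m,n,\ell}}\operatorname{sz}_\varepsilon(X)=\Theta\Big(n+\frac{mn\ell}{\log(m/\varepsilon)}\Big).$$

*Proof.* The lower bound is Proposition 5(a). For the upper bound, let $L:=\log(1/\varepsilon)\le n$.

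If $L\le\max\{12\ell,\log m\}$, then $\log(m/\varepsilon)=O(\ell+\log m)$. The formulation of Lemma 9 then has the required size. It has the same projection as the given system with box constraints, and hence tolerance $2^{-\ell}/n\ge\varepsilon$.

Otherwise, apply Theorem 8 with $g:=\min\{m,\lfloor L/(12\ell)\rfloor\}\ge1$. Since $\ell\ge\log n$, we have $p\le3\ell$. Thus, $4pg\le L$, and the formulation has tolerance $\varepsilon$. Its size is $O(n+mn\ell/L+m\ell)$. The assertion follows from $L\le n$ and $\log(m/\varepsilon)\le2L$. □

The linearization (4c) relies on the integer points being vertices of the box. With four values per variable, the box has many interior integer points, and Lemma 4 shows that these enforce a margin by themselves.

**Theorem 11.** *Assume (1) and $\ell\ge\log n$. Then*

$$\max_{Y\in\mathcal Y_{m,n,\ell}}\operatorname{sz}_0(Y)=\Theta\Big(\frac{mn\ell}{\ell+\log m}\Big).$$

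*Proof.* Combine Proposition 5(b) and Lemma 9. □

**Corollary 12.** *Assume (1) and $\ell\ge\log(mn)$. In each of the following cases, the smallest sparse formulation has size $\Theta(mn)$ for the worst $(m,n,\ell)$-system $Ax\le b$:*

*(a) the variables range over $\{-1,0,1,2\}$,*

*(b) the variables are binary, and the projection has to be contained in $\{x\in[0,1]^n:Ax\le b\}$.*

*Proof.* The upper bound is [9, Proposition 16]. Case (a) follows from Theorem 11. In case (b), every admissible formulation has tolerance $\varepsilon=2^{-\ell}/n$. Since $\log(m/\varepsilon)\le2\ell$, Theorem 10 gives the lower bound. □

The difference between two and four values is already visible for the smallest coefficients.

**Example 13.** Consider matrices $A\in\{0,\pm1\}^{n\times n}$. By Theorem 8, the binary solutions of $Ax\le b$ always have a sparse formulation of size $O(n\log n)$. By Proposition 5(b), the solutions in $\{-1,0,1,2\}^n$ can require size $\Omega(n^2/\log n)$.

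## 5 Sets of Small Minimum Sparsity

The *minimum sparsity* $\sigma(X)$, introduced in [9], is the least $s$ such that $X$ has a formulation without additional variables and with at most $s$ non-zeros per inequality. For fixed $s$ and binary $X$, one inequality for each infeasible face of codimension $s$ gives $O(n^s)$ non-zeros. Here, a face of $[0,1]^n$ is *infeasible* if it contains no point of $X$. For even $s$, continuous variables reduce the exponent to $s/2$, up to a logarithmic factor, and no further.

**Theorem 14.** *Fix a positive integer $k$. Let $n>2k$ and $0\le\varepsilon\le1/n$, and put*

$$R:=n^k+\frac{n^{2k}}{\log(1/\varepsilon)},$$

*where the second term is omitted if $\varepsilon=0$. Every non-empty $X\subseteq\{0,1\}^n$ with $\sigma(X)\le2k$ satisfies $\operatorname{sz}_\varepsilon(X)=O(R\log n)$, and some such set satisfies $\operatorname{sz}_\varepsilon(X)=\Omega(R)$. The implied constants depend only on $k$.*

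*Proof.* We begin with the upper bound. Each $\bar x\in\{0,1\}^n\setminus X$ violates a valid inequality with at most $2k$ non-zeros. Fixing $2k$ coordinates that include its support shows that $\bar x$ lies in an infeasible face of codimension $2k$.

A face of codimension $j$ is defined by setting $j$ *literals*, i.e., expressions $x_i$ or $1-x_i$, to $1$. For each infeasible face of codimension $2k$, we may require that its literals sum to at most $2k-1$. Together with box constraints, this gives a formulation of tolerance $\varepsilon$, because $2k\varepsilon<1$. Hence,

$$\operatorname{sz}_\varepsilon(X)=O(n^{2k}). \tag{7}$$

To do better for small $\varepsilon$, let $\mathcal F$ be the set of faces of codimension $k$, and let $\nu:=|\mathcal F|=\Theta(n^k)$. Impose $x\in[0,1]^n$, and introduce a continuous variable $u_F\in[0,1]$ for each $F\in\mathcal F$. Require that $u_F$ is at most each of the $k$ literals of $F$, and at least their sum minus $k-1$.

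For a binary point $\hat x$, let $\hat u\in\{0,1\}^{\mathcal F}$ indicate the faces that contain $\hat x$. Then $(\hat x,\hat u)$ satisfies these constraints. Moreover, every solution with $\|x-\hat x\|_\infty\le\varepsilon$ has $\|u-\hat u\|_\infty\le k\varepsilon$.

Write $F\sim F'$ if $F\ne F'$ and $F\cap F'\cap X=\varnothing$. Every face of codimension $2k$ is the intersection of two different members of $\mathcal F$. Thus, $\hat x\in X$ if and only if $\hat u$ satisfies

$$\nu\,u_F+\sum_{F'\sim F}u_{F'}\le\nu,\qquad F\in\mathcal F. \tag{8}$$

This is a $(\nu,\nu,\ell)$-system with $\ell=O(\log n)$, so the parameter $p$ of Theorem 8 is $O(\log n)$. Let $g$ be the largest number in $\{0,\dots,\nu\}$ with $2^{-4pg}\ge k\varepsilon$.

If $g=0$, then $\log(1/\varepsilon)=O(\log n)$, and (7) suffices. Otherwise, impose on $u$ the formulation that Theorem 8 provides for (8). It has tolerance $k\varepsilon$, so we obtain a formulation of $X$ with tolerance $\varepsilon$ and $O(\nu^2/g+\nu\log n)$ non-zeros. By the choice of $g$, either $g=\nu$ or $\log(1/\varepsilon)=O(g\log n)$. In both cases, the size is $O(R\log n)$.

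For the lower bound, consider the $2k$-uniform hypergraphs on $[n]$. With each of them, associate the incidence vectors of the node sets that contain no edge. This gives $2^{\binom n{2k}}$ different non-empty sets $X$ with $\sigma(X)\le2k$. Let $N$ be the largest value of $\operatorname{sz}_\varepsilon$ among them.

Lemma 3(b) gives $N=\Omega(n^k)$. If $\varepsilon>0$, Lemma 3(a) gives $N\log(N/\varepsilon)=\Omega(n^{2k})$. Here, $\log(N/\varepsilon)=O(\log(1/\varepsilon))$ by (7) and $\varepsilon\le1/n$. Thus, $N=\Omega(R)$. □

**Example 15.** The stable sets of a graph with $n$ nodes have minimum sparsity at most $2$. They therefore have a formulation with $O(n\log n)$ non-zeros in which only the $n$ node variables are integral, regardless of the number of edges. For $k=1$, the sets used in the lower bound are of this type. Hence, for each constant $c\ge1$, some graphs need $\Omega(n^2/\log n)$ non-zeros at tolerance $n^{-c}$.

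## 6 Conclusion and Outlook

In the range of Theorem 10, the worst-case number of non-zeros is, up to an additive term $n$ and a constant factor, the number $mn\ell$ of bits in the matrix divided by $\log(m/\varepsilon)$. For polynomially bounded coefficients, nearly linear size is always attainable. Our smallest formulations have exponentially small tolerance and are not suited to floating-point solvers. The lower bound shows that a large saving necessarily costs tolerance in the worst case, whatever real coefficients are used.

Three questions remain open. First, for $\ell<\log n$, our upper and lower bounds differ by a factor of at most $O((\log n)/\ell)$. In particular, we do not know whether $O(n)$ non-zeros suffice for the stable sets of every graph.

Second, Theorem 10 does not cover $\varepsilon<2^{-n}$. Under its assumptions on $m$, $n$, and $\ell$, the worst case at tolerance $0$ is $\Omega(n+\sqrt{mn\ell})$ by (2) and Lemmas 3(b) and 4, and it is $O(n+m\ell)$ by Theorem 8. These bounds agree only if $m\ell=O(n)$.

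Third, neither our construction nor the proof of Theorem 11 applies to variables with three values at tolerance $0$.
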